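# Behaviourally Correct Learning From Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $(m,n)$-operator for a function $f$, where $1\le m\le n$, guesses the values of $f$ at any $n$ distinct arguments and gets at least $m$ of them right. Case, Kaufmann, Kinber and Kummer studied learners that receive such an operator along with the values of $f$. We examine how far their results extend under behaviourally correct (BC) learning.

First, we give decidable inclusion criteria for BC-learning *from* operators and for BC-learning *of* operators, where successive guesses may compute different operators. The two criteria differ, so the duality known for EX-learning fails. Second, for $m>n/2$ and finite $a$, the optimal probability of BC-learning all recursive functions from $(m,n)$-operators with at most $a$ anomalies is $1/(\lfloor (n-m)/(a+1)\rfloor+1)$. In particular, one deterministic machine succeeds with $n-m$ anomalies, and none succeeds with fewer. Third, suppose that an operator with one error may diverge on the tuples that meet a finite set of unknown size. Then no fixed positive probability is attainable with any fixed number of anomalies.

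## 1 Introduction

Frequency computation goes back to Rose [11]. Trakhtenbrot [12] showed that a function with an $(m,n)$-operator is recursive if $m>n/2$. His theorem is not uniform. Even from an $(n-1,n)$-operator one cannot in general compute a program that is correct up to finitely many errors (Kinber [7]; see Kaufmann and Kummer [6] for quantitative versions).

Case, Kaufmann, Kinber and Kummer [2] gave the operator to a learner as additional information. For EX-learning, where the guesses must converge to one correct program, they solved the inclusion problem for the resulting classes $(m,n)EX$. They proved that it is dual to the inclusion problem for the classes $EX(m,n)$, where the operator is the object to be learned. For $m>n/2$ they showed that all recursive functions are learnable with probability $1/(n-m+1)$ and with no larger probability. This last result also holds for BC-learning, where almost all guesses must be correct. The inclusion problem for BC and learning with anomalies are not treated in [2].

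In Section 3 we solve both inclusion problems for BC. The single combinatorial condition of [2] splits into two topological ones, and only one direction of the duality survives. Fix the number $d=n-m$ of errors. Then there are exactly $d+1$ different classes $BC(m,m+d)$, but at least $2^d$ different classes $(m,m+d)BC$. The bound $2^d$ was found by Hinrichs and Wechsung [5] for polynomial-time frequency classes. See Kummer and Stephan [8] for inclusion criteria in settings without learning.

In Section 4 we allow each guess to have $a$ anomalies. Without additional information, no fixed $a$ suffices to learn all recursive functions, although by a theorem of Harrington finitely many anomalies per guess do suffice (see [3] for both facts). We show that an $(m,n)$-operator with $m>n/2$ reduces the number of anomalies needed to exactly $n-m$. We also find the optimal probability for every smaller $a$.

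In Section 5 we show that the totality of the operator is essential, both here and in [2]. No finite team learns all recursive functions from $(n-1,n)$-operators that may diverge on the tuples meeting an unknown finite set. For $m>n/2$, an upper bound on the size of that set restores the results of Section 4. We also determine the optimal probabilities for BC-learning with anomalies from the trees in the final table of [2].

Several ideas are borrowed. The two diagonalizations against learners with additional information build on those of [2], as we indicate where they occur. The connection between isolated branches and BC-learning appears in [2] and is developed by Merkle and Stephan [9]. The exchange of anomalies for team members is due to Daley [4]. We also use theorems of Pitt [10] and of Alon, Jin and Sudakov [1].

## 2 Notation and Definitions

As in [2], $\omega=\{0,1,\dots\}$ and $\varphi$ is an acceptable numbering. $REC$ is the class of total recursive functions and $REC_{0,1}$ its $\{0,1\}$-valued part. We write $f\restriction t$ for $(f(0),\dots,f(t-1))$, $\star$ for concatenation, and $\preceq$ for the initial segment relation.

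For functions, or strings of equal length, $\sigma=^a\tau$ means that $\sigma$ and $\tau$ differ in at most $a$ places. An undefined value counts as a difference. Let $D(g,f)=\{x:g(x)\ne f(x)\}$. The *variation* of $K\subseteq\omega^\omega$ is $\sup\{|D(g,f)|:g,f\in K\}$. We write $K[\sigma]$ for the set of members of $K$ that extend $\sigma$. A member $f$ is *isolated* if $K[f\restriction t]=\{f\}$ for some $t$.

Throughout, the frequency parameters satisfy
$$1\le m\le n,\qquad 1\le m'\le n',\qquad d=n-m,\qquad d'=n'-m'.$$
An *$n$-tuple* $\bar x$ is a sequence $x_1<\dots<x_n$, and $f(\bar x)=(f(x_1),\dots,f(x_n))$. An *$(m,n)$-operator for $f$* is a recursive map $F$ from $n$-tuples to $\omega^n$ such that always $F(\bar x)=^d f(\bar x)$. By padding with larger arguments, it also answers shorter tuples with at most $d$ errors. When $\varphi_i$ is read as an operator, an output of the wrong format counts as divergence.

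A *machine* $M$ is a total recursive function of an initial segment and, possibly, of additional information $e\in\omega$. It *EX-infers* $f$ from $e$ if $M(e,f\restriction t)$ converges to an index of $f$. For $a\in\omega$, it *$BC^a$-infers* $f$ from $e$ if $\varphi_{M(e,f\restriction t)}=^a f$ for almost all $t$. We put $BC=BC^0$. A team succeeds if one of its members does. A probabilistic machine has access to fair coin tosses. It infers a class with probability $p$ if it succeeds with probability at least $p$ on every permitted input. Thus a team of size $k$ yields probability $1/k$.

**Definition 2.1** Let $S\subseteq REC$.

a.) $S\in(m,n)EX$ if some machine EX-infers every $f\in S$ from every index of an $(m,n)$-operator for $f$. The class $(m,n)BC$ is defined in the same way.

b.) $S\in BC(m,n)$ if there is a machine $M$ such that, for every $f\in S$, almost all guesses $M(f\restriction t)$ are indices of $(m,n)$-operators for $f$. If the guesses are also required to converge, we obtain $EX(m,n)$.

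As with $BC^a$, the guesses in $BC(m,n)$ need not all compute the same function. We fix an effective list $M_0,M_1,\dots$ of the primitive recursive machines. By slow simulation, it suffices to diagonalize against these.

A *centre of radius $b$* for $V\subseteq\omega^n$ is a vector $y\in\omega^n$ with $v=^b y$ for all $v\in V$. A class $K\subseteq\omega^\omega$ is *$(m,n)$-admissible* if, for every $n$-tuple $\bar x$, the projection $\{g(\bar x):g\in K\}$ has a centre of radius $d$.

**Proposition 2.2** [10] *Suppose that a probabilistic machine BC-infers $f$ from $e$ with probability at least $p>0$, for all pairs $(e,f)$ in some subset of $\omega\times REC$. Then a team of $\lfloor1/p\rfloor$ machines BC-infers $f$ from $e$ for all these pairs.*

This is Pitt's theorem applied to the functions $(e)\star f$. We use it only without anomalies.

**Proposition 2.3** [1] *If $b<n$ and $V\subseteq\omega^n$ has no centre of radius $b$, then some subset of $V$ with at most $2^{b+1}$ elements has none.*

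The case of infinite $V$ reduces to the finite case by compactness, since Hamming balls are closed in the product of the cofinite topologies.

A *positive formula* is built from atoms "$g(x)=y$", with $x,y\in\omega$, by finite conjunctions and disjunctions. For instance, "$g(\bar x)=^b y$" is a positive formula. A *positive class* is the set of all solutions $g$ of an r.e. set of positive formulas, and it is given by an index of that set. For every partial recursive $F$, the class
$$K_F=\{g: g(\bar x)=^d F(\bar x)\text{ whenever }F(\bar x)\text{ is defined}\}$$
is positive. So is the set of branches of a recursive binary tree. Positive classes are effectively closed under $K\mapsto K[\sigma]$, finite intersections, and finite products (coded by interleaving). We write $K\models\Phi$ if all members of $K$ satisfy $\Phi$.

**Lemma 2.4** *For positive classes $K$ and positive formulas $\Phi$, the relation $K\models\Phi$ is r.e.*

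*Proof:* Give $\omega$ the cofinite topology and $\omega^\omega$ the product topology. Positive formulas define closed sets. By conjunctive normal form, the functions that falsify $\Phi$ form a finite union of products of cofinite sets. This set is compact by Tychonoff's theorem. Hence $K\models\Phi$ iff finitely many of the formulas defining $K$ imply $\Phi$. Such an implication is decidable, because it mentions finitely many arguments and all values that it does not mention behave alike. ∎

**Lemma 2.5** *Let $m>n/2$ and let $K$ be $(m,n)$-admissible. Then $K$ has variation at most $2d$. For every $f\in K$ there is a $t$ such that $g=^d f$ for all $g\in K[f\restriction t]$.*

*Proof:* Any $2d+1$ differences between two members would fit into an $n$-tuple, and the projection on that tuple would have no centre of radius $d$. If the second assertion fails, choose $g\in K$ with $|D(g,f)|>d$. Then choose $t>\max D(g,f)$ and $g'\in K[f\restriction t]$ with $|D(g',f)|>d$. This gives $|D(g,g')|\ge 2d+2$, a contradiction. ∎

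## 3 The Power of BC-Learning With Frequency Computations

**Definition 3.1** We consider three conditions on $m,n,m',n'$.

- **(G)** Every $(m,n)$-admissible class is $(m',n')$-admissible.
- **(N)** Every $(m,n)$-admissible class with a nonisolated member is $(m',n')$-admissible.
- **(L)** For every $(m,n)$-admissible class $K$ and every $f\in K$, some $K[f\restriction t]$ is $(m',n')$-admissible.

Clearly (G) implies (N), and (N) implies (L). By projection and extension with zeros, (G) is equivalent to its version for vectors of length $\max(n,n')$. So Theorems 3.4 and 3.5 of [2] state that
$$(m',n')EX\subseteq(m,n)EX\iff \text{(G)}\iff EX(m,n)\subseteq EX(m',n').$$

**Theorem 3.2**

*a.)* $(m',n')BC\subseteq(m,n)BC$ *iff* $(m',n')EX\subseteq(m,n)BC$ *iff* (N) *holds.*

*b.)* $BC(m,n)\subseteq BC(m',n')$ *iff* $EX(m,n)\subseteq BC(m',n')$ *iff* (L) *holds.*

*c.) Conditions* (N) *and* (L) *are decidable, given $m,n,m',n'$.*

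For the diagonalizations we need effective counterexamples to (N) and (L). Put $\ell=n'$ and $h=2^{d'+1}$. Call a subset of $\omega^\ell$ *wide* if it has no centre of radius $d'$.

**Definition 3.3** A *ladder* is a uniformly recursive, $(m,n)$-admissible family
$$U=\{0^\omega\}\cup\{u_{i,v}:i\in\omega,\ v<h\}$$
in which $u_{i,v}$ vanishes below $i\ell$. Its *$i$-th rung* is the projection of $\{u_{i,v}:v<h\}$ on $(i\ell,\dots,i\ell+\ell-1)$.

The projection of a ladder on a given tuple is a finite set that can be computed. Searching for a centre therefore gives one $(m,n)$-operator $G$ that serves all members of $U$.

**Lemma 3.4**

*a.) If* (N) *fails, there is a ladder whose rung $0$ is wide and in which $u_{i,0}(i\ell)\ne0$ for all $i\ge1$.*

*b.) If* (L) *fails, there is a ladder all of whose rungs are wide.*

*Proof:* Let $K$ and $f\in K$ witness the failure, with $f$ nonisolated in case a.). We choose $\ell$-tuples $B_0,B_1,\dots$, each entirely beyond its predecessor. We also choose functions $g_{i,v}\in K$, $v<h$, that agree with $f$ on $B_0,\dots,B_{i-1}$.

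In case a.), Proposition 2.3 gives $B_0$ and functions $g_{0,v}$ whose projection on $B_0$ is wide. For $i\ge1$ take $g\in K-\{f\}$ whose first difference $x$ from $f$ lies beyond $B_{i-1}$. Put $B_i=(x,\dots,x+\ell-1)$ and $g_{i,v}=g$ for all $v$.

In case b.), take $t$ beyond the earlier tuples. The class $K[f\restriction t]$ has a wide projection. It is constant at each argument below $t$, so the projection stays wide when such arguments are replaced by new ones above $t$. This gives $B_i$, and Proposition 2.3 gives $g_{i,v}\in K[f\restriction t]$ with a wide projection on $B_i$.

In both cases, colour each triple $0<i<j<k$ as follows. For each of the $4\ell$ positions of $B_0,B_i,B_j,B_k$, record which of the $4h+1$ functions $f,g_{0,v},g_{i,v},g_{j,v},g_{k,v}$ agree there. There are finitely many colours, so Ramsey's theorem gives an infinite homogeneous set. Keep its indices and the index $0$, and renumber them. Restrict all functions to the remaining tuples, and identify $B_i$ with $(i\ell,\dots,i\ell+\ell-1)$.

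Whether two functions agree at a position is a question about at most three indices. By homogeneity, the answer depends only on the order type of these indices together with $0$, on the second subscripts, and on the offset within the tuple. So the question is decidable.

At each position $x$, list $f(x),g_{0,0}(x),g_{0,1}(x),\dots$ in lexicographic order of the subscripts. Rename the finitely many values as $0,1,2,\dots$ in order of first appearance. The resulting family is uniformly recursive, and $f$ has become $0^\omega$. Renaming preserves admissibility and wideness, so this is the required ladder. ∎

*Proof of Theorem 3.2:* In a.) and b.) the first inclusion implies the second. We show that the condition implies the first inclusion, and that its failure refutes the second.

*Sufficiency of* (N). Let $M$ witness $S\in(m',n')BC$. Given an index of an $(m,n)$-operator $F$ for $f\in S$, let $H(\bar x)$ be the first $y\in\omega^{n'}$ found with $K_F\models g(\bar x)=^{d'}y$. By Lemma 2.4 we can compute an index $e'$ of $H$. On $f\restriction t$ output a program that, on input $x$, runs the following two procedures in parallel and returns the first result.

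1. Search for $y$ with $K_F[f\restriction t]\models g(x)=y$.
2. Wait until $H$ has converged on all $n'$-tuples below $t$. Then compute $\varphi_{M(e',f\restriction t)}(x)$.

Procedure 1 never returns a wrong value. If $H$ is total, it is an $(m',n')$-operator for $f$, so procedure 2 computes $f$ for almost all $t$. If $H$ is not total, then for large $t$ procedure 2 never halts. In this case $K_F$ is not $(m',n')$-admissible, so $f$ is isolated in $K_F$ by (N). Hence procedure 1 computes $f$ for large $t$.

*Sufficiency of* (L). Let $M$ witness $S\in BC(m,n)$, let $f\in S$, and put $F_s=\varphi_{M(f\restriction s)}$. Call $s$ *refuted at time $t$* if, within $t$ steps, $F_s$ answers some tuple below $t$ with more than $d$ errors. Let $K_t$ consist of the extensions of $f\restriction t$ that lie in $K_{F_s}$ for all unrefuted $s<t$. On $f\restriction t$ output the operator that, given $\bar x$, searches for $y$ with $K_t\models g(\bar x)=^{d'}y$.

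Only finitely many $s$ have $f\notin K_{F_s}$, and each of them is eventually refuted. So for large $t$ we have $f\in K_t$, and every answer has at most $d'$ errors. Now fix $s$ such that $F_s$ is an $(m,n)$-operator for $f$. For large $t$ we have $K_t\subseteq K_{F_s}[f\restriction t]$, and this class is $(m',n')$-admissible by (L). So the operator is also total.

*A scheme for both diagonalizations.* Fix a ladder $U$ with operator $G$. For each $e$ we build strings $\tau_0\preceq\tau_1\preceq\cdots$, starting with $\tau_0=(e)$. At stage $s$ we either leave the string unchanged or *append* some $u\in U$, which means
$$\tau_{s+1}=\tau_s\star(u\restriction (s+1)\ell).$$
If we append infinitely often, let $f_e=\bigcup_s\tau_s$. Otherwise let $f_e=\tau\star0^\omega$, where $\tau$ is the final string. In both cases $f_e$ is recursive.

For every $s$ there is $u\in U$ with $f_e\restriction(s+1)\preceq\tau_s\star u$, namely the next function appended, or $0^\omega$ if there is none. This gives an $(m,n)$-operator for $f_e$, uniformly in the construction. On $\bar x$, take $s=x_n$ and answer the arguments below $|\tau_s|$ from $\tau_s$. Answer the others by $G$, after subtracting $|\tau_s|$ and padding. In each construction we put $S=\{f_e:e\in\omega\}$.

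*Necessity of* (L). Use the ladder of Lemma 3.4 b.).

**Construction:**

*Stage $s$:* Look for the least $i\le s$ such that program $M_e(\tau_s\star0^{i\ell})$ answers, within $s$ steps, the tuple of $\ell$ consecutive numbers starting at $|\tau_s|+i\ell$. If there is one, append a $u_{i,v}$ for which that answer has more than $d'$ errors. Such a $v$ exists because rung $i$ is wide.

**End of construction.**

Each such action makes a new guess of $M_e$ on $f_e$ incorrect. If there are only finitely many actions, then none of the guesses $M_e(\tau\star0^{i\ell})$ is a total operator. Hence $S\notin BC(m,n)$. But an index of an $(m,n)$-operator for $f_e$ is computable from $f_e(0)=e$, so $S\in EX(m,n)$.

More precisely, the operators refuted in this construction are those on $\ell=n'$ arguments with $d'$ errors. The negative conclusion just obtained should therefore be read as $S\notin BC(m',n')$, and we have $S\in EX(m,n)-BC(m',n')$.

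*Necessity of* (N). Use the ladder of Lemma 3.4 a.). By the recursion theorem with parameters, the construction may use an index $e'$, computable from $e$, of the $(m,n)$-operator that it produces for $f_e$. The counter $c$ below is the device from the proof of Theorem 3.4 in [2].

**Construction:** Initially $c=0$ and no number is cancelled.

*Stage $s$:* Perform the first applicable step, if any.

1. Suppose that for some uncancelled $j<c$, $\varphi_j$ answers $(|\tau_s|,\dots,|\tau_s|+\ell-1)$ within $s$ steps. Cancel the least such $j$, and append a $u_{0,v}$ for which its answer has more than $d'$ errors.
2. Suppose that for some $i$ with $1\le i\le s$, program $M_e(e',\tau_s\star0^{i\ell})$ outputs $0$ on $|\tau_s|+i\ell$ within $s$ steps. Append $u_{i,0}$ for the least such $i$, and increase $c$ by one.

**End of construction.**

Each use of step 2 makes a new guess of $M_e$ on $f_e$ incorrect. If $c$ is bounded, then only finitely many steps are performed. In that case $f_e=\tau\star0^\omega$, and every guess $M_e(e',\tau\star0^{i\ell})$ with $i\ge1$ is incorrect. Hence $S\notin(m,n)BC$.

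To EX-infer $f_e$ from an index $j$ of an $(m',n')$-operator for it, simulate the construction. While $c\le j$, output a canonical index of $\tau_s\star0^\omega$. Once $c>j$, output a fixed index of $\bigcup_s\tau_s$. If $c$ never exceeds $j$, the strings stabilize and the learner is right. Otherwise, note that $\varphi_j$ is total and that $j$ is never cancelled. So the strings cannot stabilize, since step 1 would then apply. Again the learner is right, and $S\in(m',n')EX$.

*Decidability.* Define a ladder of *height $H$* like a ladder, but with indices $i\le H$ and arguments below $(H+1)\ell$. Up to renaming of values there are finitely many, and they can be listed. Put $z=n+2^{d+1}+4$. By the finite Ramsey theorem, compute $H$ so large that every colouring as in Lemma 3.4 has a homogeneous subset of $\{1,\dots,H\}$ of size $z+2$.

We claim that (N), respectively (L), fails iff there is a ladder of height $H$ with the property stated in Lemma 3.4. One direction follows by truncation. For the other, keep the index $0$ and the first $z$ members of a homogeneous set. On these indices, agreement at a position is determined by order type, as in the proof of the lemma. Use the same rule to prescribe agreement for all indices in $\omega$.

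A failure of transitivity would involve at most four indices. By Proposition 2.3, a failure of admissibility would involve at most $n+2^{d+1}$. Either failure would therefore occur already in the finite ladder. So the rule defines an infinite ladder with the same property, and this ladder refutes the condition with $f=0^\omega$. ∎

We now evaluate the criteria. The equality problem for $BC(m,n)$ has an explicit answer.

**Corollary 3.5**

*a.) If $m>n/2$, then $BC(m,n)\subseteq BC(m',n')$ iff $d\le d'$.*

*b.) $BC(m,n)=BC(m',n')$ iff $d=d'$ and, in addition, $m=m'$ or $\min(m,m')>d$.*

*Proof:* The inequality $d\le d'$ is necessary for (L), whatever $m$ is. Indeed, let $K=\{g:g=^d0^\omega\}$. Any answer to an $n'$-tuple beyond $t$ differs from some member of $K[0^t]$ in at least $\min(d,n')$ places, and $n'>d'$. For $m>n/2$ the inequality is sufficient by Lemma 2.5. This proves a.).

By padding, $BC(m,m+d)$ decreases as $m$ grows. So for b.) it remains to refute (L) when $m\le d$ and $(m',n')=(m+1,n+1)$. Let
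$$K=\{g:g=^{d-m}0^\omega\}\cup\{0^j1^\omega:j\in\omega\}.$$
On every $n$-tuple, the answer $0^d1^m$ agrees with each member of $K$ in at least $m$ places.

Consider a centre of radius $d$ for $K[0^t]$ on $n+1$ arguments beyond $t$. Because of $0^t1^\omega$, it contains at least $m+1$ ones, and hence at most $d$ zeros. Take the function that is $1$ at $d-m$ of these zero positions, or at all of them if there are fewer, and $0$ elsewhere. It lies in $K[0^t]$ and agrees with the centre in at most $m$ places, a contradiction. ∎

**Corollary 3.6** *If $1\le m<2^d$, then $(m,m+d)BC\subsetneq(m+1,m+d+1)BC$.*

*Proof:* The inclusion follows by padding. We refute (N) for $(m',n')=(m+1,n+1)$. In view of [5], we claim no novelty for the finite part of the following example. What we need in addition is a nonisolated member.

Refining the partition by parity, choose a surjective colouring $\pi:\{0,1\}^d\to\{0,\dots,m\}$ in which neighbouring strings have different colours. Let $\varepsilon_0,\dots,\varepsilon_m$ be the unit vectors of length $m+1$. Put $g_\alpha=\alpha\star\varepsilon_{\pi(\alpha)}\star0^\omega$ and
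$$K=\{g_\alpha:\alpha\in\{0,1\}^d\}\cup\{0^\omega\}\cup\{0^x10^\omega:x>n\}.$$
The member $0^\omega$ is not isolated. Write $\alpha^c$ for the bitwise complement of $\alpha$.

*Claim 1: $K$ is $(m,n)$-admissible.*

If an $n$-tuple omits one of the first $d$ positions, the zero vector is a centre. Otherwise it omits the position $d+\pi(\alpha)$ for some $\alpha$. If it also contains a position greater than $n$, it omits two colour positions, and we choose $\alpha\ne0^d$.

Answer according to $\alpha^c\star0^\omega$. This makes $d$ errors on $g_\alpha$, at most $(d-1)+1$ on any other $g_\beta$, and at most $d$ on $0^\omega$. The function $0^x10^\omega$ differs from $0^\omega$ on the tuple only if the tuple contains $x$. In that case $\alpha^c$ has at most $d-1$ ones, so there are again at most $d$ errors. □

*Claim 2: The projection of $K$ on $(0,\dots,n)$ has no centre of radius $d$.*

We may assume that a centre is binary, say $\alpha^c\star y$. Then $g_\alpha$ forces $y=\varepsilon_{\pi(\alpha)}$. For a neighbour $\beta$ of $\alpha$, the centre makes $(d-1)+2$ errors on $g_\beta$. □ ∎

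Since (N) implies (L), the inclusion $(m',n')BC\subseteq(m,n)BC$ implies $BC(m,n)\subseteq BC(m',n')$. The converse fails for $(m',n')=(m+1,n+1)$ whenever $d<m<2^d$. For example,
$$BC(3,5)=BC(4,6),\qquad\text{but}\qquad(3,5)BC\subsetneq(4,6)BC.$$

## 4 Probabilistic Learning With Anomalies

For $a=0$, the probabilities in the following theorem are those of Theorems 4.4 and 4.5 in [2].

**Theorem 4.1** *Let $a\in\omega$.*

*a.) Let $m>n/2$ and $k=\lfloor d/(a+1)\rfloor$. A team of $k+1$ machines $BC^a$-infers $REC$ from $(m,n)$-operators. No probabilistic machine $BC^a$-infers $REC_{0,1}$ from $(m,n)$-operators with a probability $p>1/(k+1)$.*

*b.) If $m\le n/2$, no probabilistic machine $BC^a$-infers $REC_{0,1}$ from $(m,n)$-operators with a fixed probability $p>0$.*

The proof needs a learning algorithm, a diagonalization, and a way of removing anomalies. The algorithm makes use of candidates that the data have already refuted. Suppose that a candidate differs from $f$ in $r$ places that have been read, and nowhere else. Then any extension of the data that stays within distance $b$ of this candidate stays within distance $b-r$ of $f$.

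Let $K$ have finite variation, let $f\in K$, and let $w\ge2$. Define $r_w(K,f)$ as the largest $r$ for which there are $g_1,\dots,g_w\in K$ such that the sets $D(g_i,f)$ are pairwise disjoint and have at least $r$ elements each. The value $0$ is witnessed by $g_1=\dots=g_w=f$. Note that $2r_2(K,f)$ is at most the variation of $K$.

**Lemma 4.2** *There is a machine with the following property. Suppose that it is given numbers $b$ and $w\ge2$, an index of a positive class $K$ of finite variation, and the values of some $f\in K$ with $r=r_w(K,f)\le b$. Then almost all of its guesses compute total functions that differ from $f$ in at most $b-r$ places.*

*Proof:* Call $(g_1,\dots,g_w)\in K^w$ *$t$-disjoint* if
$$g_i(x)=f(x)\ \vee\ g_j(x)=f(x)\qquad\text{for all }x<t\text{ and }i<j.$$
Call a string $\rho\succeq f\restriction t$ *$t$-safe* if every $t$-disjoint sequence has a member $g_i$ with $g_i\restriction|\rho|=^b\rho$. Both conditions on the $g_i$ are positive formulas. By Lemma 2.4, the $t$-safe strings can be enumerated, uniformly in $f\restriction t$ and the other inputs.

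On $f\restriction t$ the machine outputs the following program. Start with the string $f\restriction t$, and repeatedly pass to the first $t$-safe extension by one symbol that appears in the enumeration.

*Claim 1: For large $t$, every $t$-disjoint sequence has a member with $|D(g_i,f)|\le r$.*

Otherwise, for infinitely many $t$ there is a $t$-disjoint sequence whose difference sets $D^t_1,\dots,D^t_w$ all have more than $r$ elements. Pass to a subsequence of these $t$ along which each $D_i^t$ converges pointwise to a set $C_i$. The $C_i$ are finite because $K$ has finite variation. They are pairwise disjoint by $t$-disjointness.

Choose $t_1,\dots,t_w$ in turn so that $D_i^{t_i}$ avoids
$$\bigcup_{j<i}D_j^{t_j}\ \cup\ \bigcup_{j>i}C_j.$$
This set is finite, and it is disjoint from $C_i$ by the earlier choices. So every sufficiently large $t_i$ in the subsequence will do. The sets $D_i^{t_i}$ are pairwise disjoint, which contradicts the maximality of $r$. □

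*Claim 2: For large $t$, a string $\rho\succeq f\restriction t$ is $t$-safe iff $\rho=^{b-r}f\restriction|\rho|$.*

The implication from right to left follows from Claim 1 and the triangle inequality. For the converse, fix $g_1,\dots,g_w$ as in the definition of $r$, and let $t$ exceed all their differences from $f$. This sequence is $t$-disjoint. Each $g_i$ differs from $\rho$ in at least $r$ places below $t$, and it equals $f$ from $t$ on. So if some $g_i\restriction|\rho|=^b\rho$, then $\rho$ differs from $f$ in at most $b-r$ places. □

By Claim 2, for large $t$ the string $f\restriction t$ is $t$-safe, and every $t$-safe string stays safe when the next value of $f$ is added. Hence the program is total. By the same claim it makes at most $b-r$ errors. ∎

The next lemma refines the diagonalization in the proof of Theorem 4.5 in [2]. Its property (2) is new and will be used in Section 5. We rotate the machines cyclically, which ensures that each machine that keeps moving reaches a level where actions against it are permanent.

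**Lemma 4.3** *For every team of $k\ge1$ machines there are $f\in REC_{0,1}$ and a joint index $e$ of two partial recursive maps $R$ and $P$ such that no member BC-infers $f$ from $e$, and the following hold.*

1. *For all $s$, $R(s)$ is a binary string of length $s$ with $R(s)=^k f\restriction s$.*
2. *For tuples of any length, $P(\bar x)=^1f(\bar x)$ whenever $P(\bar x)$ is defined. Moreover, $P$ is defined on all tuples that avoid some finite set.*

*Proof:* By the recursion theorem we may use $e$ in the construction. At every stage the machines are assigned bijectively to the *levels* $1,\dots,k$, initially in the order in which the team lists them. At the start of stage $s$, each $x<s$ has a fixed level in $\{1,\dots,k+1\}$ and a current value $f_s(x)$, and it is either *live* or *frozen*. Live numbers have value $0$. Frozen numbers stay frozen and never change their value.

**Construction:**

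*Stage $s$:* Let $M$ be the machine at level $j$, where $1\le j\le k$. Level $j$ *requires attention* if there is a live $x<s$ of level at most $j$ such that program $M(e,f_s\restriction x)$ outputs $0$ on $x$ within $s$ steps. The greatest level $j$ that requires attention *acts* as follows.

- It changes the value of the least such $x$ to $1$.
- It freezes all numbers below $s$ of level at most $j$.
- Among the machines at levels $1,\dots,j$, it moves to level $j$ the cyclic successor of $M$ in the order of the team. The others fill the lower levels in that order.

If no level requires attention, we say that level $j=0$ acts, and nothing is changed. In either case, $s$ becomes a live number of level $j+1$ with value $0$.

**End of construction.**

Let $f=\lim_s f_s$. Let $q$ be the greatest level that acts infinitely often, and choose $s_0$ so that no greater level acts from stage $s_0$ on. We have the following fact.

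$(*)$ If $q$ acts at a stage $s\ge s_0$, then no value at a number $x\le s$ changes later.

Indeed, all such numbers that are still live have level greater than $q$. In particular, $f$ is recursive.

*Claim 1: No member of the team BC-infers $f$ from $e$.*

From stage $s_0$ on, the machines at levels greater than $q$ do not move. Let $M$ be one of them. Infinitely many numbers $x$ of level $q+1$ stay live forever, and each has $f(x)=0$. If $\varphi_{M(e,f\restriction x)}(x)=0$ for one of them, then the level of $M$ would require attention at all large stages, which is impossible. So $M$ makes infinitely many incorrect guesses.

The other $q$ machines occupy level $q$ in cyclic order, and the occupant changes only when $q$ acts. So $q$ acts infinitely often against each such $M$. By $(*)$, each of these actions after $s_0$ gives a new $x$ with $\varphi_{M(e,f\restriction x)}(x)=0\ne f(x)$. □

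*Claim 2: $R(s)=f_s\restriction s$ satisfies (1).*

When the value of a number of level $i$ changes, all existing numbers of level at most $i$ are frozen. So the numbers below $s$ that change from stage $s$ on have strictly increasing levels. All these levels are at most $k$. □

To compute $P(\bar x)$, wait for the first stage $s>\max\bar x$ at whose start all live entries of $\bar x$ have the same level. Then output $f_s(\bar x)$.

*Claim 3: $P$ satisfies (2).*

The first later change at an entry of $\bar x$ freezes all its live entries, so there is at most one error. All numbers of level greater than $q+1$ are less than $s_0$. Suppose that $\bar x$ avoids them. Then after an action of $q$ at a stage beyond $\max\bar x$, all its live entries have level $q+1$. So $P(\bar x)$ is defined. □ ∎

Let $f^{[a]}(x)=f(\lfloor x/(a+1)\rfloor)$, so that every value is repeated on a block of length $a+1$. We use the same notation for strings. Part a.) of the next lemma is due to Daley [4]. We include its proof because we need it for each input and each sequence of coin tosses separately.

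**Lemma 4.4** *Let $M$ be a probabilistic machine and $a\in\omega$. There are probabilistic machines $M'$ and $M''$ such that the following hold for all $e$, $f$ and $p$.*

*a.) If $M$ $BC^a$-infers $f$ from $e$ with probability at least $p$, then $M'$ BC-infers $f$ from $e$ with probability at least $p/(a+1)$.*

*b.) If $M$ $BC^a$-infers $f^{[a]}$ from $e$ with probability at least $p$, then $M''$ BC-infers $f$ from $e$ with probability at least $p$.*

*Proof:* Both machines simulate $M$. Fix coin tosses on which $M$ succeeds, and let $\psi_0,\psi_1,\dots$ be the functions computed by its guesses. In this proof, an *error* of $\psi_s$ is an argument at which it converges to a wrong value. The error is *seen* at time $t$ if the argument and the running time are less than $t$. At time $t$, the new machines output programs that copy $f\restriction t$ and treat $x\ge t$ as follows.

a.) At the outset $M'$ chooses $j\le a$ uniformly at random. Its program returns the first value $\psi_s(x)$ found, where $s<t$ ranges over the guesses with exactly $j$ errors seen.

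Suppose that $j$ is the greatest number such that infinitely many $\psi_s$ have at least $j$ errors. The finitely many guesses with more than $j$ errors are eventually excluded. From then on, all errors of the guesses consulted lie below $t$. Fix one $\psi_s=^af$ with exactly $j$ errors. For large $t$ it is consulted and converges on all $x\ge t$. So $M'$ succeeds for this choice of $j$.

b.) The program searches for $y$ and $s<t$ such that $\psi_s$ has at most $a$ errors seen and takes the value $y$ on the whole block of $x$. It returns $y$. For large $t$, every guess consulted has at most $a$ errors altogether, so $y=f(x)$. A fixed $\psi_s=^af^{[a]}$ shows that, for large $t$, the search halts for all $x\ge t$. ∎

*Proof of Theorem 4.1:* a.) Let $F$ be an $(m,n)$-operator for $f$. By Lemma 2.5, $r=r_2(K_F,f)\le d$. For $0\le j\le k$, the $j$-th team member applies Lemma 4.2 with $w=2$ and $b=j(a+1)+a$. For $j=\lfloor r/(a+1)\rfloor$ we have $0\le b-r\le a$, so this member succeeds.

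For the lower bound we may assume $k\ge1$. Suppose that a machine attains $p>1/(k+1)$. Let $R$ and $f\in REC_{0,1}$ satisfy (1) of Lemma 4.3. Answering $\bar x$ according to $R(x_n+1)^{[a]}$ makes at most $k(a+1)\le d$ errors on $f^{[a]}$. So an index of $R$ yields an index of an $(m,n)$-operator for $f^{[a]}$. By Lemma 4.4 b.) and Proposition 2.2, a team of $\lfloor1/p\rfloor\le k$ machines BC-infers every such $f$ from every index of such an $R$. This contradicts Lemma 4.3.

b.) For $a=0$ this is Theorem 4.4 of [2]. The general case follows by Lemma 4.4 a.). ∎

## 5 Other Forms of Approximation

### 5.1 Almost Total Operators

**Definition 5.1** An *almost total $(m,n)$-operator for $f$* is a partial recursive map $F$ with two properties. First, $F(\bar x)=^df(\bar x)$ whenever $F(\bar x)$ is defined. Second, $F$ is defined on all $n$-tuples that avoid some finite *exceptional set* $E$.

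For $m=n$ this relaxation is harmless. The operator computes $f$ outside $E$, and a BC-learner eventually reads the values on $E$. With one error, learning becomes impossible.

**Theorem 5.2** *Let $a\in\omega$.*

*a.) If $m<n$, no probabilistic machine $BC^a$-infers $REC_{0,1}$ from almost total $(m,n)$-operators with a fixed probability $p>0$. In particular, no finite team does so.*

*b.) Let $m>n/2$, and suppose that the learner also receives an upper bound on the size of an exceptional set. Then the optimal team size and probability for $REC$ are those of Theorem 4.1 a.).*

*Proof:* a.) Otherwise, Lemma 4.4 a.) and Proposition 2.2 give a finite team that BC-infers $REC_{0,1}$ from such operators. Let this team read, from its additional information $e$, the restriction of $P$ to $n$-tuples. Since $d\ge1$, property (2) of Lemma 4.3 makes this restriction an almost total $(m,n)$-operator for $f$. So that lemma gives a permitted input on which every member fails.

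b.) Suppose that $|E|\le c$. As in Lemma 2.5, two members of $K_F$ differ in at most $2d$ places outside $E$. So $K_F$ has finite variation. Among $c+2$ pairwise disjoint difference sets, at least two avoid $E$. Hence $r_{c+2}(K_F,f)\le d$, and the team of Theorem 4.1 works with $w=c+2$. The lower bound holds already for $E=\emptyset$. ∎

This separates the two ways of learning an operator.

**Corollary 5.3** *If $m>n/2$, every class in $EX(m,n)$ is $BC^d$-inferable by one machine without additional information. In contrast, for every $n\ge2$ there is a class in $BC(n-1,n)$ that no finite team $BC^a$-infers, for any $a\in\omega$.*

*Proof:* For the first assertion, pass the current guess for an operator to the single machine of Theorem 4.1 with $a=d$.

For the second, take all functions $(e)\star f$ such that $f\in REC_{0,1}$ and $\varphi_e$ is an almost total $(n-1,n)$-operator for $f$. At time $t\ge1$, output the operator that answers arguments below $t$ from the data and the others by $\varphi_e$, after shifting and padding. For large $t$ it is total and makes at most one error. A team for this class would contradict Theorem 5.2 a.). ∎

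### 5.2 Trees of Bounded Variation, Width or Rank

Now the learner receives an index of a binary tree that has $f$ as a branch. For a recursive tree this is an index of its characteristic function, and for an r.e. tree it is an r.e. index. The *variation* of a tree is that of its set of branches. Its *width* is the largest number of nodes on one level. Its *rank* is the largest depth of a full binary tree that embeds into it with left and right extensions preserved.

**Theorem 5.4** *Let $a\in\omega$.*

*a.) The optimal probability of $BC^a$-inferring $REC_{0,1}$ from recursive trees of variation at most $v$ is $1/(k+1)$, where $k=\lfloor v/(2a+2)\rfloor$. It is attained by a team of $k+1$ machines.*

*b.) For recursive or r.e. trees with a given bound on the width or on the rank, the optimal probability for $BC^a$ equals that for $BC$.*

*Proof:* a.) The branches form a positive class $K$ with $r_2(K,f)\le\lfloor v/2\rfloor$. The team is obtained from Lemma 4.2 as in Theorem 4.1.

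For a tree $T$, let $T^{[a]}$ consist of all initial segments of the strings $\sigma^{[a]}$ with $\sigma\in T$. For the lower bound assume $k\ge1$. If $R$ and $f$ satisfy (1) of Lemma 4.3, then
$$T=\{\sigma\in\{0,1\}^*:\sigma\restriction s=^kR(s)\text{ for all }s\le|\sigma|\}$$
is recursive uniformly in $R$, has variation at most $2k$, and has $f$ as a branch. So $T^{[a]}$ has variation at most $2k(a+1)\le v$ and has $f^{[a]}$ as a branch. A probability above $1/(k+1)$ would now contradict Lemma 4.3, by Lemma 4.4 b.) and Proposition 2.2.

b.) The map $T\mapsto T^{[a]}$ is effective for both kinds of indices. Level $j$ of $T^{[a]}$ is in bijection with level $\lceil j/(a+1)\rceil$ of $T$, so the width is preserved. The branching nodes of $T^{[a]}$ are exactly the strings $\sigma^{[a]}$ with $\sigma$ branching in $T$, so the rank is preserved. By Lemma 4.4 b.), every probability attainable for $BC^a$ is therefore attainable for $BC$. The converse is trivial. ∎

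The table lists the optimal probabilities of $BC^a$-inferring $REC_{0,1}$, for every $a\in\omega$. The values in the last four rows are those found for $a=0$ in [2, Theorems 5.6 and 5.10].

| Additional information | Optimal probability |
|---|---|
| $(m,n)$-operator, $m\le n/2$ | $0$ |
| $(m,n)$-operator, $m>n/2$ | $1/(\lfloor (n-m)/(a+1)\rfloor+1)$ |
| almost total $(m,n)$-operator, $m<n$ | $0$ |
| almost total $(m,n)$-operator and a bound on the size of $E$, $m>n/2$ | $1/(\lfloor (n-m)/(a+1)\rfloor+1)$ |
| recursive tree, variation $\le v$ | $1/(\lfloor v/(2a+2)\rfloor+1)$ |
| recursive tree, width $\le v$, $v\ge1$ | $1$ |
| r.e. tree, width $\le v$, $v\ge1$ | $1/v$ |
| recursive tree, rank $\le v$ | $1/\max(1,v)$ |
| r.e. tree, rank $\le v$ | $1/(v+1)$ |

## 6 Conclusion and Future Work

For $m>n/2$, the randomness in the positive result of [2] can be replaced by exactly $n-m$ anomalies. If $m<n$ and the operator may diverge on the tuples meeting a finite set of unknown size, neither randomness nor a fixed number of anomalies is enough. The duality of [2] holds in only one direction for BC as defined here.

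Three questions remain open. We have separated (N) from (L), but we do not know whether (N) is equivalent to (G), that is, whether the classes $(m,n)EX$ and $(m,n)BC$ satisfy the same inclusions. We have not treated the stricter variant of $BC(m,n)$ in which almost all guesses must compute the same operator. Finally, Theorem 4.1 determines when all recursive functions are $BC^a$-inferable from $(m,n)$-operators, but the full inclusion problem for $a\ge1$ is unsolved.
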